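# A short convergence proof for a modified inexact operator splitting method for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Bnouhachem [J. Glob. Optim. **41**, 417–426 (2008)] studied an inexact Douglas–Peaceman–Rachford–Varga method in which the error of each subproblem is at most $\nu$ times the norm of the difference of two consecutive residuals. They showed that the residuals tend to zero for every solvable monotone variational inequality, provided that the scaling parameter is eventually fixed, the relaxation factor $\gamma$ lies in $(0,2)$, and $\nu<(2-\gamma)/2$. We prove this theorem under the same hypotheses by summing one inequality. For a fixed scaling parameter, a change of weights also bounds the squared residual by $O(k^{-(1-p)})$, where $p=\nu^2/(2-\gamma-\nu)^2<1$.

**Keywords** Inexactness restriction · Operator splitting method · Variational inequalities · Convergence rate

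**Mathematics Subject Classification** 65K10 · 90C25 · 90C30

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$, consider the problem of finding $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge 0,\qquad\forall u\in\Omega. \tag{1}$$

For each $\beta>0$, its solutions are exactly the zeros of the residual

$$e(u,\beta):=u-P_\Omega[u-\beta F(u)], \tag{2}$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$.

The Douglas–Peaceman–Rachford–Varga (DPRV) method [3,11,13,14], with relaxation factor $\gamma\in(0,2)$ and scaling parameters $\beta_k>0$, passes from $u^k$ to the zero of

$$\Theta_k(u):=u+\beta_kF(u)-u^k-\beta_kF(u^k)+\gamma e(u^k,\beta_k). \tag{3}$$

In practice this zero is only approximated. He, Liao and Wang [7] accept $u^{k+1}$ when $\|\Theta_k(u^{k+1})\|\le\eta_k\|e(u^k,\beta_k)\|$, with prescribed tolerances satisfying $\sum\eta_k^2<\infty$. Other inexact versions were studied by Han [5] and by Ge, Qian and Han [4]. Li and Bnouhachem [9] introduced the restriction

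$$\|\Theta_k(u^{k+1})\|\le\nu_k\|e(u^k,\beta_k)-e(u^{k+1},\beta_k)\|,\qquad 0\le\nu_k\le\nu<\frac{2-\gamma}{2}, \tag{4}$$

whose tolerances need not tend to zero. Their main result [9, Corollary 1] is that, with $\beta_k\equiv\beta$, the residuals $e(u^k,\beta)$ tend to zero whenever (1) has a solution.

The proof in [9], which is the only one we know, begins by showing that the residual norms are non-increasing. It then supposes that their limit is positive, and uses a lemma on infinite products to deduce that the relative errors are square summable. This permits a perturbed contraction estimate modelled on [6]. A convergence theorem derived from [7], which involves a second infinite product and a boundedness argument, then gives a contradiction.

We keep the first step and replace everything after it by one observation: the squared distance to a solution *divided by $k+1$*, plus a fixed multiple of the squared residual, decreases at every iteration. Summing these decreases proves the theorem. There is no argument by contradiction, no infinite product and no need to bound the iterates.

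Several ingredients are known. Lemmas 1 and 2 and Theorem 1 below appear in [9]. We prove them again, so that no result has to be imported. Combining monotonicity of the residuals with a summed estimate is how He and Yuan [8] and Davis and Yin [2] treat exact splitting methods. General results on perturbed fixed point iterations do not apply directly, because (4) yields square summable errors. The results in [1,10] assume summable errors or, in [1], square summable errors together with a contraction property. Squared distances divided by an iteration count also occur in other last-iterate analyses, such as that of Liu and Hu [12] for Douglas–Rachford splitting in convex minimization. Our contribution is the use of such a weight to absorb the errors allowed by (4), and the resulting rate.

Throughout, the solution set $\Omega^*$ of (1) is assumed to be nonempty, and $u^*\in\Omega^*$ is fixed.

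## 2 Preliminaries

The projection $P_\Omega(v)$ is the unique $w\in\Omega$ such that $(v-w)^T(y-w)\le0$ for all $y\in\Omega$. Comparing this with (1) shows that $e(u,\beta)=0$ if and only if $u\in\Omega^*$. Taking $v=u-\beta F(u)$, we also see that $u-e(u,\beta)\in\Omega$ and

$$[e(u,\beta)-\beta F(u)]^T[y-u+e(u,\beta)]\le0,\qquad\forall y\in\Omega. \tag{5}$$

**Lemma 1** *For $u,v\in R^n$ and $\beta>0$,*

$$\{(u-v)+\beta[F(u)-F(v)]\}^T[e(u,\beta)-e(v,\beta)]\ge\|e(u,\beta)-e(v,\beta)\|^2. \tag{6}$$

*Proof* Put $a=u-v$, $b=\beta[F(u)-F(v)]$ and $d=e(u,\beta)-e(v,\beta)$. Add (5) with $y=v-e(v,\beta)$ to the same inequality with $u$ and $v$ exchanged. This gives $(d-b)^T(d-a)\le0$, that is, $(a+b)^Td\ge\|d\|^2+a^Tb$. By monotonicity, $a^Tb\ge0$. □

The stopping test in [9] uses $e(u):=e(u,1)$. The following standard fact (see [15]) is needed only to pass from one value of the scaling parameter to another.

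**Lemma 2** *For $u\in R^n$ and $\alpha,\beta>0$,*

$$\|e(u,\alpha)\|\le\max\{1,\alpha/\beta\}\,\|e(u,\beta)\|. \tag{7}$$

*Proof* Put $a=e(u,\alpha)$ and $b=e(u,\beta)$. By (5),

$$[a/\alpha-F(u)]^T(a-b)\le0\qquad\text{and}\qquad[b/\beta-F(u)]^T(b-a)\le0 .$$

Adding these and using $a^Tb\le\|a\|\|b\|$, we get $(\|a\|/\alpha-\|b\|/\beta)(\|a\|-\|b\|)\le0$. The two factors therefore cannot both be positive. □

## 3 The modified method and its convergence

Fix $\gamma\in(0,2)$ and, as in the analysis of [9], let $\beta_k\equiv\beta>0$. Let $\{u^k\}$ be any sequence in $R^n$ satisfying (4). A run that stops at a solution is continued as a constant sequence, which still satisfies (4). Write

$$e^k:=e(u^k,\beta),\qquad\theta^k:=\Theta_k(u^{k+1}),\qquad z^k:=(u^k-u^*)+\beta[F(u^k)-F(u^*)].$$

Then (3) and (4) give

$$z^{k+1}=z^k-\gamma e^k+\theta^k,\qquad\|\theta^k\|\le\nu\|e^{k+1}-e^k\|. \tag{8}$$

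We use the two constants

$$c:=\gamma(2-\gamma)>0,\qquad K:=\frac{\gamma\nu^2}{2-\gamma-2\nu}\ge0 .$$

The first theorem bounds each error by the decrease of the residual. Its proof is the calculation of [9, Theorem 2].

**Theorem 1** *For every $k\ge0$ we have $\|e^{k+1}\|\le\|e^k\|$ and*

$$\|\theta^k\|^2\le K\left(\|e^k\|^2-\|e^{k+1}\|^2\right). \tag{9}$$

*Proof* Put $d=e^{k+1}-e^k$. Lemma 1 for the pair $(u^{k+1},u^k)$ says that $(\theta^k-\gamma e^k)^Td\ge\|d\|^2$. Since $(\theta^k)^Td\le\nu\|d\|^2$, it follows that $-\gamma(e^k)^Td\ge(1-\nu)\|d\|^2$. Hence

$$\|e^k\|^2-\|e^{k+1}\|^2=-2(e^k)^Td-\|d\|^2\ge\frac{2-\gamma-2\nu}{\gamma}\,\|d\|^2\ge0 .$$

Together with $\|\theta^k\|\le\nu\|d\|$, this gives (9). □

The next theorem is the key step.

**Theorem 2** *The nonnegative numbers*

$$V_k:=\frac{\|z^k\|^2}{k+1}+K\|e^k\|^2$$

*satisfy*

$$V_{k+1}\le V_k-\frac{c\,\|e^k\|^2}{k+1},\qquad\forall k\ge0. \tag{10}$$

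*Proof* Lemma 1 for the pair $(u^k,u^*)$ says that $(z^k)^Te^k\ge\|e^k\|^2$, so

$$\|z^k-\gamma e^k\|^2\le\|z^k\|^2-c\|e^k\|^2. \tag{11}$$

By the Cauchy–Schwarz inequality, $\|a+b\|^2\le(k+2)\left(\frac{\|a\|^2}{k+1}+\|b\|^2\right)$ for all $a,b\in R^n$. Take $a=z^k-\gamma e^k$ and $b=\theta^k$, so that $a+b=z^{k+1}$. Then (11) and (9) yield

$$\frac{\|z^{k+1}\|^2}{k+2}\le\frac{\|z^k\|^2-c\|e^k\|^2}{k+1}+K\left(\|e^k\|^2-\|e^{k+1}\|^2\right),$$

which is (10). □

The theorem of Li and Bnouhachem follows at once.

**Corollary 1** *Let $\Omega^*\neq\emptyset$, $\gamma\in(0,2)$ and $\beta_k\equiv\beta>0$, and let $\{u^k\}$ satisfy (4). Then $\|e(u^k,\beta)\|$ is non-increasing and tends to zero. In particular, for every $\varepsilon>0$ the test $\|e(u^k)\|\le\varepsilon$ is met after finitely many iterations.*

*Proof* Summing (10) over $k=0,\dots,N$ and using $\|e^k\|\ge\|e^N\|$, we obtain

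$$c\,\|e^N\|^2\left(1+\frac12+\dots+\frac1{N+1}\right)\le V_0 .$$

The harmonic series diverges, so $e^N\to0$. By Lemma 2, $e(u^N)\to0$ as well. □

*Remark 1* Convergence of the residuals is what [9] establishes. It implies that $\operatorname{dist}(u^k,\Omega)\le\|e^k\|\to0$ and, by continuity, that every cluster point of $\{u^k\}$ solves (1). The definition of convergence in [9] speaks of an iterate $u^k\in\Omega$, but feasibility can in general hold only in the limit. For example, take $n=1$, $\Omega=\{0\}$ and $F=0$, so that $e(u,\beta)=u$. Exact steps with $\gamma=1/2$ and $u^0=1$ give $u^k=2^{-k}\notin\Omega$.

*Remark 2* The bound on $\nu$ cannot be relaxed. For the same problem and any $\gamma\in(0,2)$, the sequence $u^k=(-1)^k$ has $|\theta^k|=2-\gamma$ and $|e^{k+1}-e^k|=2$. It satisfies the error test in (4) with $\nu_k\equiv(2-\gamma)/2$, while $|e^k|\equiv1$.

## 4 Implementation details and convergence rate

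The proof of the main result is now complete. This section gives two further consequences of the same estimates.

### 4.1 Adjusting the scaling parameter

The implementation in [9] adjusts $\beta_k$ finitely many times. That case follows by applying Corollary 1 from the last adjustment onward. Infinitely many adjustments are also allowed under a summability condition of the kind used for self-adaptive methods [7].

**Corollary 2** *Let $\Omega^*\ne\emptyset$ and $\gamma\in(0,2)$, and let $\{u^k\}$ satisfy (4). Suppose that $\inf_k\beta_k>0$ and $\beta_{k+1}\le(1+\tau_k)\beta_k$, where $\tau_k\ge0$ and $\sum\tau_k<\infty$. Then $e(u^k)\to0$.*

*Proof* Define $e^k$, $z^k$ and $V_k$ using $\beta_k$. Theorems 1 and 2 concern a single step, so they remain valid if the quantities with index $k+1$ are evaluated at $\beta_k$.

Replacing $\beta_k$ by $\beta_{k+1}$ multiplies $\|e^{k+1}\|^2$ by at most $(1+\tau_k)^2$, by Lemma 2. The same holds for $\|z^{k+1}\|^2$, since by monotonicity of $F$ it is a polynomial in $\beta$ of degree at most two with nonnegative coefficients.

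Put $\pi_k=\prod_{j<k}(1+\tau_j)^2$. Then $\|e^k\|^2/\pi_k$ is non-increasing, and

$$\frac{V_{k+1}}{\pi_{k+1}}\le\frac{V_k}{\pi_k}-\frac{c}{k+1}\cdot\frac{\|e^k\|^2}{\pi_k}.$$

Summing as in Corollary 1 gives $\|e^k\|^2/\pi_k\to0$. Since $\{\pi_k\}$ is bounded, $e^k\to0$. Lemma 2 and $\inf_k\beta_k>0$ complete the proof. □

### 4.2 Convergence rate

The proof of Corollary 1 already gives $\|e^k\|^2=O(1/\log k)$. Adapting the Cauchy–Schwarz weights to $\gamma$ and $\nu$ improves this to a power of $k$.

**Theorem 3** *Under the hypotheses of Corollary 1, let $p:=\nu^2/(2-\gamma-\nu)^2\in[0,1)$. Then*

$$\|e(u^k,\beta)\|^2\le\frac{\|(u^0-u^*)+\beta[F(u^0)-F(u^*)]\|^2}{\gamma(2-\gamma)\,k^{1-p}},\qquad\forall k\ge1. \tag{12}$$

*Proof* We may assume $\nu>0$, since the case $\nu=0$ follows by letting $\nu\downarrow0$. Put

$$L:=K+c=\frac{\gamma(2-\gamma-\nu)^2}{2-\gamma-2\nu},\qquad W_k:=\|z^k\|^2+Lk\|e^k\|^2,$$

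so that $K=pL$ and $c=(1-p)L$. For $t=p/(k+1)\in(0,1)$, apply

$$\|a+b\|^2\le\frac{\|a\|^2}{1-t}+\frac{\|b\|^2}{t}$$

with $a=z^k-\gamma e^k$ and $b=\theta^k$. Since $K/t=L(k+1)$, inequalities (9) and (11) give

$$W_{k+1}\le\frac{\|z^k\|^2-c\|e^k\|^2}{1-t}+L(k+1)\|e^k\|^2=\frac{\|z^k\|^2+[L(k+1)-K-c]\,\|e^k\|^2}{1-t}=\frac{W_k}{1-t}.$$

In particular, $W_1\le\|z^0\|^2/(1-p)$. For $k\ge1$, Bernoulli's inequality gives $1-t\ge\left(\frac{k}{k+1}\right)^p$, so $W_k/k^p$ is non-increasing. Thus

$$Lk\|e^k\|^2\le W_k\le\frac{k^p\|z^0\|^2}{1-p},$$

and (12) follows from $(1-p)L=c$. □

For exact steps, $p=0$ and (12) recovers the $O(1/k)$ order known from [8]. For the values $\gamma=1.5$ and $\nu=0.2$ used in the experiments of [9], it gives $\|e^k\|^2=O(k^{-5/9})$ once the scaling parameter is fixed.

## 5 Conclusions

For solvable monotone variational inequalities, the residual convergence of the method of Li and Bnouhachem follows from the single inequality (10) and the monotonicity of the residual norms. The argument covers the whole range $\gamma\in(0,2)$, $\nu<(2-\gamma)/2$, and for a fixed scaling parameter it leads to the dimension-free bound (12). As in [9], convergence of the iterates themselves is not asserted. We also do not claim that the exponent in (12) is optimal.
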